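# Self-Correcting B-Spline Networks: Optimal Worst-Case Generalization without Covering the Parameter Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A physics-informed network can represent a whole family of partial differential equations (PDEs), but a guarantee for every member of the family is expensive. The generalization bound of Wang et al. (2026) for deep B-spline networks contains a Lipschitz constant times the covering radius of the training set, so it needs exponentially many samples in the parameter dimension $m$. In this paper, we remove that term for families that depend holomorphically on their parameters. We evaluate the trained network along random curves, extrapolate its control points, and take a median. The result is again a ReLU B-spline network and needs no retraining. Suppose that the parameter sensitivities are $\ell^p$-summable with $p<1$, and that the residual certifies an error $\delta$ at $O(\log^2(1/\delta))$ random held-out parameters. We prove that, with high probability, the corrected network has error $O(\delta^{(2-2p)/(2-p)})$ at every parameter. The constants are independent of $m$, of the knots and of the trained weights, and the exponent is optimal. The training parameters can replace the held-out ones once their number is, up to logarithms, the number of weights times the depth. For stable affine families, polynomially many weights and training parameters then suffice for any near-minimizer of the physics loss to be uniformly accurate after correction.

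## 1 Introduction

Physics-informed learning trains a neural network on the residual of a PDE (Raissi et al., 2019). If the network also receives the parameters of the equation and of its initial and boundary conditions (ICBCs), one model serves a family of problems. A controller or an optimizer may later query this model at parameters unlike those seen in training. The quantity of interest is then the largest error over all parameters.

Wang et al. (2026) introduced physics-informed deep B-spline networks (PI-BSNet), in which a coefficient network maps the parameters to B-spline control points. For elliptic and parabolic families, their Theorem 4.6 bounds the largest error by
$$\tilde\delta_1+M\tilde\delta_2+\tilde L(\Delta u+\Delta\alpha).\tag{1}$$
The first two terms bound the error at the training parameters through the boundary and PDE residuals. In the last term, $\Delta u$ and $\Delta\alpha$ are covering radii of the training set, and $\tilde L$ includes the Lipschitz constant of the trained network. With $m$ parameters, reducing this term to $\delta$ takes on the order of $(\tilde L/\delta)^m$ samples. The obstruction is real, since a ReLU network can hide a spike between its samples (Berner et al., 2023).

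**Contribution.** We show that such spikes can be removed after training. For holomorphic families we construct a corrected PI-BSNet whose largest error is at most $C(\tilde\delta_1+M\tilde\delta_2)^{\vartheta}$, with **no covering term and no bound on the weights or the Lipschitz constant**. The residual has to be checked at only **polylogarithmically many held-out parameters, in any dimension**, or on a training set whose size is governed by the size of the network (Theorem 4.3). We determine the **optimal exponent** $\vartheta$, and show that neither the correction nor a regularity assumption beyond Lipschitz continuity can be dispensed with (Theorem 4.4). Finally, we obtain **uniform approximation with polynomially many weights and samples** for trained networks on affine families (Theorem 4.6).

## 2 Related Work

**Error bounds for physics-informed learning.** For a single equation, the maximum principle converts residual bounds into uniform error bounds (Peng et al., 2020; Mukherjee et al., 2026). We use such estimates at the sampled parameters. For parametric problems, Choi et al. (2026) and Qiu et al. (2026) analyze losses averaged over the parameters, and Batlle et al. (2023) give fill-distance estimates for kernel methods.

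**Uniform accuracy from samples.** Learning ReLU networks to high uniform accuracy takes exponentially many samples (Berner et al., 2023), and tanh networks face a similar barrier in finite precision (Grohs & Trödler, 2026a). The positive results of Ding et al. (2026) and Grohs & Trödler (2026b) rely on smooth activations.

For holomorphic Hilbert-valued maps and $N$ samples with noise $\delta$, Adcock et al. (2024) obtain the uniform error $N^{1-1/p}+N^{1/2}\delta$ up to logarithms. Their result covers networks with specially designed hidden layers, and some of the minimizers for fully connected networks. Balancing the two terms gives our exponent, at $N\approx\delta^{-2p/(2-p)}$. Cohen et al. (2020) certify a reduced basis to accuracy $\varepsilon$ on a random set of size polynomial in $1/\varepsilon$. Their argument needs the error itself to be well approximated by polynomials.

In comparison, our certificate uses polylogarithmically many parameters, asks for regularity of the solution only, and applies to whichever network the optimizer returns.

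**Self-correction.** Computing a polynomial at an arbitrary point from its values on a random line goes back to Lipton (1991) and Blum et al. (1993). The closest work to ours is Goldwasser et al. (2025), who use this idea to remove backdoors from models whose labels are nearly polynomial. Their error amplification grows with the dimension and the degree. Our new ingredient is a family of curves whose degree varies with the coordinate, which gives a dimension-free and optimal bound for holomorphic maps. We also borrow the Chebyshev extrapolation of Demanet & Townsend (2019), the square-summability principle for product measures of Kakutani (1948), and the logarithmic map of a disc into a thin strip used by Barvinok (2016).

## 3 Proposed Method

### 3.1 Problem Formulation

We collect the system and ICBC parameters in $\mu=(u,\alpha)$ and rescale their ranges to $K=[-1,1]^m$. Parameter-dependent domains are mapped to a fixed box $\Omega\subset\mathbb R^n$, which includes time in the parabolic case. The solution $s_\mu\in C(\bar\Omega)$ satisfies
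$$\mathcal F(s_\mu,x,\mu)=0\ \text{ in }\Omega,\qquad \mathcal B(s_\mu,x,\mu)=0\ \text{ on }\Omega_b,$$
where $\Omega_b\subset\partial\Omega$ carries the ICBCs. We write $\|\cdot\|_\infty$ for the norm of $C(\bar\Omega)$.

Parameters are sampled from one of two distributions $\pi_q$, $q\in\{1,2\}$. The distribution $\pi_1$ is uniform on $K$. Under $\pi_2$ the coordinates are independent with density $w(y)=\frac{15}{16}(1-y^2)^2$.

### 3.2 B-Spline Networks

Let $\{B_i\}$ be a clamped tensor-product B-spline basis of continuous functions on $\bar\Omega$, of degree at least two along each axis. The $B_i$ are nonnegative and sum to one. There is $\kappa\ge1$, depending only on $n$ and the degrees, such that (de Boor, 1978)
$$\kappa^{-1}\max_i|c_i|\le\Big\|\sum_ic_iB_i\Big\|_\infty\le\max_i|c_i|.\tag{2}$$

A PI-BSNet predicts $\tilde s_\mu=\sum_i\tilde c_i(\mu)B_i$. Some control points may be *assigned* from the ICBCs. We take these to have the form $\tilde c_i(\mu)=\lambda_i(s_\mu)$, where $\lambda_i$ is a linear functional of the boundary values with norm at most $\kappa$. Standard quasi-interpolation of Dirichlet data has this form, after enlarging $\kappa$.

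The other $D\ge1$ control points are *free*, and $\tilde c_i(\mu)=G_{\theta,i}(\mu)$ for them. Here $G_\theta$ is a fully connected ReLU network with $J\ge1$ hidden layers and arbitrary real weights. We let $W$ count the weights and biases of the hidden layers and of one output unit.

### 3.3 Self-Correcting B-Spline Networks

The correction uses numbers $R>\sigma\ge2$, the point $t_*=(\sigma+\sigma^{-1})/2$, and scalar profiles $\varphi_1,\dots,\varphi_m$. These are given explicitly in Appendix B.1. They satisfy $\varphi_j(t_*)=1$, and $0\le\varphi_j<1$ on $[-1,1]$. For a query $\mu\in K$ and a seed $\nu\in K$, define the curve
$$z_j(t;\mu,\nu)=\nu_j+\varphi_j(t)(\mu_j-\nu_j),\qquad j=1,\dots,m.\tag{3}$$
It stays in $K$ for $t\in[-1,1]$ and reaches $\mu$ at $t=t_*$.

Let $t_l=\cos\frac{(2l-1)\pi}{2k}$ for $l=1,\dots,k$, and let $\omega_l$ be the value at $t_*$ of the $l$-th Lagrange polynomial of these nodes. After training, draw an odd number $P$ of fresh independent seeds $\nu^{(r)}\sim\pi_q$. For each free index set
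$$\hat c_i(\mu,\nu)=\sum_{l=1}^k\omega_l\,G_{\theta,i}\big(z(t_l;\mu,\nu)\big),\qquad c_i^\sharp(\mu)=\operatorname*{median}_{1\le r\le P}\hat c_i(\mu,\nu^{(r)}).\tag{4}$$
For assigned indices set $c_i^\sharp=\tilde c_i$. The corrected prediction is $s^\sharp_\mu=\sum_ic_i^\sharp(\mu)B_i$.

**The corrected model is again a PI-BSNet.** The map $\mu\mapsto z(t_l;\mu,\nu)$ is affine, and a median is a composition of maxima and minima. Hence (4) is a ReLU network containing $kP$ copies of $G_\theta$. It keeps the assigned ICBCs and involves no PDE solve.

**The network is evaluated only at typical parameters.** For a parameter with little influence, we can take $\varphi_j$ to be a shifted and normalized Chebyshev polynomial of high degree. It is tiny on $[-1,1]$, so $z(t_l;\mu,\nu)$ resembles a sample from $\pi_q$, whatever $\mu$ is. It is large in the complex plane, which the solution tolerates because that parameter has little influence.

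## 4 Theoretical Analysis

This section states the generalization bound, its optimality, and its consequence for training. The proofs are in Appendix A.

### 4.1 Generalization Error Bounds

**Assumption 4.1.** There are $0<p\le1$, $\beta\ge1$, $H>0$ and $b_1,\dots,b_m>0$ with $(\sum_jb_j^p)^{1/p}\le\beta$, such that $\mu\mapsto s_\mu$ extends to a holomorphic map from
$$\mathcal O_b=\Big\{z\in\mathbb C^m:\sum_jb_j\operatorname{dist}(z_j,[-1,1])<1\Big\}$$
into $C(\bar\Omega;\mathbb C)$, with $\|s_z\|_\infty\le H$.

**Assumption 4.2.** A residual estimate $\mathcal R$ with values in $[0,\infty]$ is available, such that $\|v-s_\mu\|_\infty\le\mathcal R(v,\mu)$ for all splines $v$ and all $\mu\in K$.

Assumption 4.1 is the usual type of hypothesis for parametric PDEs (Chkifa et al., 2015), and it follows from $(b,1)$-holomorphy in the sense of Adcock et al. (2024). For example, write a linear problem together with its ICBCs as
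$$\Big(\mathcal A_0+\sum_j\mu_j\mathcal A_j\Big)s=f_0+\sum_j\mu_jf_j,$$
posed on a Banach space embedded in $C(\bar\Omega)$. If the inverse operators have norm at most $\Gamma$ on $K$, a Neumann series gives the assumption with $b_j=2\Gamma\|\mathcal A_j\|+\|f_j\|$. If $b_j=O(j^{-r})$ with $r>1$, any $p\in(1/r,1]$ is allowed, with $\beta$ independent of $m$.

Assumption 4.2 concerns one parameter at a time. For linear Dirichlet problems with a maximum principle, one can take $\mathcal R=\sup|\mathcal B|+M\sup|\mathcal F|$ (Peng et al., 2020, Theorem 2.1). Under conditions 1–3 of Theorem 4.6 of Wang et al. (2026), their Lemma A.6 supplies the value $\tilde\delta_1+M\tilde\delta_2$ in (1).

Define
$$\vartheta=\begin{cases}\dfrac{2-2p}{2-p},&p<1,\ q=2,\\[2mm] 1-p,&p<1,\ q=1,\\[1mm] \dfrac{\xi}{\xi+\log(8m)},&p=1,\end{cases}\tag{5}$$
where $\xi>0$ depends only on $\beta$ and is given in Appendix B.1.

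**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold. There is a constant $C$, depending only on $p$ and $\beta$, with the following property. Fix $q\in\{1,2\}$, $0<\delta<H$ and $0<\gamma<1$, and put $\Lambda=1+\log(H/\delta)$. Draw $\mu^{(1)},\dots,\mu^{(N)}$ independently from $\pi_q$, and let $\theta$ come from any training procedure. Suppose that one of the following holds.*

1. *(Held-out parameters.) The weights $\theta$ are independent of the sample, and $N\ge C\Lambda^q\log(2/\gamma)$.*
2. *(Training parameters.) The weights may depend on the sample, and $N\ge C\Lambda^q\big(WJ\log(W\Lambda)+\log(2D/\gamma)\big)$.*

*Form $s^\sharp$ with $k=\lceil\log(H/\delta)/\log R\rceil\le2\Lambda$ nodes and an odd number $P\ge C\big(mJ\log(W\Lambda)+\log(2D/\gamma)\big)$ of seeds. Then, with probability at least $1-\gamma$,*
$$\max_{r\le N}\mathcal R(\tilde s_{\mu^{(r)}},\mu^{(r)})\le\delta\quad\Longrightarrow\quad\sup_{\mu\in K}\|s^\sharp_\mu-s_\mu\|_\infty\le C\kappa H^{1-\vartheta}\delta^{\vartheta}.\tag{6}$$

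With $\delta=\tilde\delta_1+M\tilde\delta_2$, Theorem 4.3 replaces (1) by a bound in the residual terms alone. For $p<1$, neither the bound nor the number of held-out parameters depends on $m$ or on the size of the network. In the second case, the number of control points enters only through $\log D$. If $m$ is fixed, every $p>0$ is admissible with a suitable $\beta$, so $\vartheta$ can be taken arbitrarily close to one.

### 4.2 Optimality

Let $\Omega=(0,1)^n$ and $\psi(x)=\prod_{i=1}^n4x_i(1-x_i)$. For $g:K\to\mathbb R$, consider the Poisson family
$$\Delta s=g(\mu)\Delta\psi\ \text{ in }\Omega,\qquad s=0\ \text{ on }\partial\Omega,\tag{7}$$
whose solution is $g(\mu)\psi$. A *correction rule* is any procedure, possibly randomized, that builds a predictor from the network, the sample and $(b,H,\delta)$, without further access to the source term. Equation (4) is such a rule.

**Theorem 4.4.** *Fix any joint distribution of $N$ points of $K$, possibly deterministic, and any correction rule.*

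1. *Let $0<p\le1$ and $\delta=m^{1/2-1/p}\sqrt{\log(4N)/2}$. Some family (7) satisfies Assumption 4.1 with $b_j=m^{-1/p}$ and $\beta=H=1$, and has the following property. With probability at least $1/4$, the zero network has error at most $\delta$ at every sample point, while its correction has error at least $\frac12m^{1-1/p}$ at some parameter.*
2. *Let $N\le\frac12e^{m/8}$ and $g=0$. Some PI-BSNet with one hidden neuron has error $1$ at some parameter, yet is exact at every sample point with probability at least $1/2$.*
3. *Let $N\le\frac12e^{m/8}$. Some $g$ that is $2$-Lipschitz in the maximum norm has the following property. With probability at least $1/4$, the zero network is exact at every sample point, while its correction has error at least $1$ at some parameter.*

For $p<1$, the error in part 1 equals $\frac12\big(\delta/\sqrt{\log(4N)/2}\big)^{(2-2p)/(2-p)}$. Letting $m\to\infty$ shows that no larger exponent can hold in (6) with a dimension-free constant. This remains true for every sampling scheme and correction rule, even with $N$ polynomial in $m$ and $1/\delta$. For $p=1$, the same example forces $\vartheta=O(1/\log m)$.

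Part 2 shows that the uncorrected network needs exponentially many samples. Part 3 shows that no correction avoids this if the solution is only Lipschitz in the parameters.

### 4.3 Uniform Approximation by Training

Theorem 4.3 assumes a small error on the sample. We now treat families for which minimizing the physics loss produces it. Let the ICBCs be homogeneous and assigned, and let $V$ be the span of the $D$ free B-splines. Give $V$ an inner-product norm $|\cdot|$, and choose $C_V\ge1$ with $\|v\|_\infty\le C_V|v|$ on $V$.

**Assumption 4.5.** The residual of $v\in V$ is an element $A(\mu)v-f(\mu)$ of a real Hilbert space, where $A(\mu)=A_0+\sum_j\mu_jA_j$ is linear in $v$ and $f(\mu)=f_0+\sum_j\mu_jf_j$. Moreover,
$$\sum_{j=0}^m\|A_j\|\le1,\qquad\sum_{j=0}^m\|f_j\|\le1,\qquad|v|\le\Gamma\|A(\mu)v\|\quad(v\in V,\ \mu\in K).$$

No decay in $j$ is required. An example is $\partial_t-a(x,t,\mu)\Delta$ with $C^1$ splines and the residual in $L^2$, where $a=a_0+\sum_j\mu_ja_j$ is bounded below by a positive constant and $\sum_j\|a_j\|_\infty$ is bounded. Integration by parts gives
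$$\int\frac{(v_t-a\Delta v)^2}{a}\ \ge\int\Big(\frac{v_t^2}{a}+a(\Delta v)^2\Big).$$
After scaling, the assumption therefore holds for $|v|^2=\|v_t\|_{L^2}^2+\|\Delta v\|_{L^2}^2$, with $\Gamma$ independent of $m$ and of the knots.

Let $v_\mu\in V$ be the spline with the smallest residual at $\mu$. The physics loss is
$$\mathcal L(\theta)=\frac1N\sum_{r=1}^N\big\|A(\mu^{(r)})\tilde s_{\mu^{(r)}}-f(\mu^{(r)})\big\|^2 .$$

**Theorem 4.6.** *Let Assumption 4.5 hold and let $0<\varepsilon,\gamma<1$. One can choose a fully connected ReLU architecture, integers $N,k,P$ and a tolerance $\tau>0$ with the following property. For any training procedure on $N$ independent uniform parameters, with probability at least $1-\gamma$,*
$$\mathcal L(\theta)\le\inf\mathcal L+\tau^2\quad\Longrightarrow\quad\sup_{\mu\in K}\|s^\sharp_\mu-v_\mu\|_\infty\le\varepsilon .$$
*The network size, $N$, $k$, $P$ and $\log(1/\tau)$ are bounded by a polynomial in $m$, $D$ and $\log(2C_V/(\varepsilon\gamma))$ that depends only on $\Gamma$.*

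At every parameter, the corrected network is thus within $\varepsilon$ of what a separate spline least-squares solve would return. The existence of small ReLU approximants of such maps is due to Kutyniok et al. (2022). Theorem 4.6 adds that an arbitrary near-minimizer of the unconstrained loss yields one, without solution data.

## 5 Discussions

This section describes the costs and the scope of the results.

**Cost of the correction.** A corrected prediction takes $kP$ forward passes, which is $O(mJ\Lambda)$ up to further logarithmic factors. The constant $C$ is independent of the dimension but large. Our proof makes it grow rapidly with $\beta$ and as $p$ approaches $0$ or $1$, and $\xi$ is exponentially small in $\beta$. We have not optimized these constants, and we report no experiments.

**Certification vs. learning.** Like (1), Theorem 4.3 bounds the error of a network that is accurate on the sample. It does not assert that a few samples suffice to find such a network for every holomorphic map, so it is consistent with the lower bounds of Adcock et al. (2024). Theorem 4.6 does not bound the running time of the optimizer.

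**Scope.** Holomorphy on a parameter box is a stronger hypothesis than the continuity assumed for (1), and (6) is not linear in $\delta$. Theorem 4.4 shows that both extra regularity and a loss in the exponent are unavoidable. We do not know whether $1-p$ is the best exponent for uniform sampling.

## 6 Conclusion

In this paper, we showed that the covering term in the generalization bound for PI-BSNet can be removed by a correction applied after training. For holomorphic families, residuals at a few random parameters control the corrected network at all parameters, whatever its weights, and the resulting exponent is optimal. For stable affine families, this gives uniform accuracy with polynomially many weights and training parameters. Practical constants and the optimal exponent for uniform sampling are left for future work.

## A Proof of Theorems

### A.1 Generalization Error Bounds (Theorem 4.3)

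Let $\mathcal E_R$ be the open region bounded by the ellipse with foci $\pm1$ whose semi-axes sum to $R$. The Chebyshev polynomials satisfy $|T_d|\le R^d$ on $\mathcal E_R$, and $\sigma^d/2\le T_d(t_*)\le\sigma^d$. We first record the properties of the profiles.

**Lemma A.1.** *Let $b,p,\beta$ be as in Assumption 4.1. There are $R>\sigma\ge2$ with $1-\log\sigma/\log R=\vartheta$, and functions $\varphi_j$ holomorphic on $\mathcal E_R$, such that:*

- *(a) $\varphi_j(t_*)=1$ for every $j$;*
- *(b) for $t\in[-1,1]$, we have $0\le\varphi_j(t)<1$ and $\sum_j\varphi_j(t)^q/(1-\varphi_j(t))\le C_1$;*
- *(c) for $\zeta\in\mathcal E_R$, we have $\sum_jb_j\operatorname{dist}(\varphi_j(\zeta),[0,1])\le1/4$.*

*The numbers $C_1$ and $\sigma/R$ depend only on $p,q,\beta$.*

*Proof.* See Section B.1. ∎

The next lemma shows that a point on a random curve rarely falls in a set of small measure.

**Lemma A.2.** *Let $\mu\in K$, $a_j\in[0,1)$, $\nu\sim\pi_q$ and $z_j=\nu_j+a_j(\mu_j-\nu_j)$. There is an absolute constant $C_0$ such that, for every Borel set $E\subset K$,*
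$$\Pr(z\in E)\le\exp\Big(C_0\sum_j\frac{a_j^q}{1-a_j}\Big)\,\pi_q(E)^{1/q}.$$

*Proof.* See Section B.2. ∎

We also need a version of the extrapolation estimate of Demanet & Townsend (2019).

**Lemma A.3.** *Let $F$ be holomorphic on $\mathcal E_R$ with $|F|\le H$, and let $k$ be as in Theorem 4.3. If $|y_l-F(t_l)|\le\delta$ for $l=1,\dots,k$, then*
$$\Big|F(t_*)-\sum_l\omega_ly_l\Big|\le e_*:=\Big(20+\frac{2}{1-\sigma/R}\Big)H^{1-\vartheta}\delta^\vartheta .$$

*Proof.* See Section B.3. ∎

These three lemmas turn accuracy at most parameters into accuracy at each parameter. Put $\eta=(4ke^{C_0C_1})^{-q}$.

**Lemma A.4.** *Let $a>0$, and let $f$ be holomorphic on $\mathcal O_b$ with $|f|\le aH$. Let $g:K\to\mathbb R$ be a Borel function with $\pi_q\{|g-f|>a\delta\}\le\eta$. Then, for every $\mu\in K$,*
$$\Pr_{\nu\sim\pi_q}\Big(\Big|\sum_l\omega_l\,g(z(t_l;\mu,\nu))-f(\mu)\Big|>ae_*\Big)\le\frac14 .$$

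*Proof.* Replacing $\varphi_j(\zeta)$ in (3) by its nearest point in $[0,1]$ gives a point of $[-1,1]$. Hence
$$\operatorname{dist}(z_j(\zeta;\mu,\nu),[-1,1])\le2\operatorname{dist}(\varphi_j(\zeta),[0,1]).$$
By Lemma A.1(c), the curve maps $\mathcal E_R$ into $\mathcal O_b$. Thus $F(\zeta)=f(z(\zeta;\mu,\nu))/a$ is holomorphic and bounded by $H$ on $\mathcal E_R$, and $F(t_*)=f(\mu)/a$.

By Lemmas A.1(b) and A.2, each point $z(t_l;\mu,\nu)$ lies in $\{|g-f|>a\delta\}$ with probability at most $e^{C_0C_1}\eta^{1/q}=1/(4k)$. With probability at least $3/4$ none of the $k$ points does, and then Lemma A.3 applies. ∎

To obtain uniformity in $\theta$ and $\mu$, we use two standard inequalities (Blumer et al., 1989; Anthony & Bartlett, 1999, Chapter 4). For a class $\mathcal S$ of sets, let $\Pi(r)$ be the largest number of subsets that it cuts out of $r$ points. If $\hat\pi$ is the empirical measure of $r$ independent draws from $\pi$, then
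$$\Pr\big(\exists E\in\mathcal S:\ \pi(E)>\eta,\ \hat\pi(E)=0\big)\le2\Pi(2r)\,2^{-\eta r/2}\qquad(r\ge8/\eta),\tag{8}$$
$$\Pr\big(\exists E\in\mathcal S:\ |\hat\pi(E)-\pi(E)|\ge\tfrac14\big)\le4\Pi(2r)\,e^{-r/128}.\tag{9}$$
Our classes are defined by continuous functions of Euclidean parameters, so the usual measurability conditions hold.

**Lemma A.5.** *Fix a free index $i$.*

- *(a) Fix a continuous $f:K\to\mathbb R$ and $y>0$. The sets $\{\mu:|G_{\theta,i}(\mu)-f(\mu)|>y\}$, indexed by $\theta$, satisfy $\Pi(r)\le(8er(J+1))^{W(J+1)}$.*
- *(b) Fix $\theta$. The sets $\{\nu:\pm\hat c_i(\mu,\nu)>y\}$, indexed by the sign and by $(\mu,y)\in K\times\mathbb R$, satisfy $\Pi(r)\le2(4erkW)^{(m+1)(J+1)}$.*

*Proof.* See Section B.4. ∎

*Proof.* (Theorem 4.3) We first choose target control points. By (2) and the Hahn–Banach theorem, each free index $i$ has a real functional $\lambda_i$ on $C(\bar\Omega)$, of norm at most $\kappa$, that returns the $i$-th control point of every spline. Assigned indices already have functionals $\lambda_i$. All of them are signed measures, so the norm bound also holds on complex functions. Define
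$$c_i(z)=\lambda_i(s_z),\qquad \rho_z=s_z-\sum_ic_i(z)B_i.$$
These are holomorphic on $\mathcal O_b$, with $|c_i|\le\kappa H$ and $\|\rho_z\|_\infty\le(1+\kappa)H$. Consider the sets
$$E_i=\{\mu:|G_{\theta,i}(\mu)-c_i(\mu)|>\kappa\delta\}\quad(i\text{ free}),\qquad E_\rho=\{\mu:\|\rho_\mu\|_\infty>(1+\kappa)\delta\}.$$

All of them are contained in $E=\{\mu:\|\tilde s_\mu-s_\mu\|_\infty>\delta\}$. Indeed, let $\mu\notin E$. Then $|\tilde c_i(\mu)-c_i(\mu)|=|\lambda_i(\tilde s_\mu-s_\mu)|\le\kappa\delta$ for free $i$, and $\tilde c_i=c_i$ for assigned $i$. By (2), this gives $\|\rho_\mu\|_\infty\le\delta+\kappa\delta$. If the premise of (6) holds, then by Assumption 4.2 the sample misses $E$, and so it misses all these sets.

Next we claim that, outside an event of probability at most $\gamma/2$, the premise of (6) implies
$$\pi_q(E_\rho)\le\eta,\qquad\pi_q(E_i)\le\eta\quad\text{for all free }i.\tag{10}$$
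Note that $1/\eta$ is at most a constant times $\Lambda^q$.

In case 1, condition on $\theta$. If $\pi_q(E)>\eta$, the sample misses $E$ with probability at most $e^{-\eta N}\le\gamma/2$.

In case 2, apply that argument to the fixed set $E_\rho$, and apply (8) and Lemma A.5(a) to each $E_i$. The exceptional probability is at most
$$e^{-\eta N}+2D\,(16eN(J+1))^{W(J+1)}\,2^{-\eta N/2}.$$
This is at most $\gamma/2$ when $C$ is large. Here we use $J\le W$ and the elementary fact that, for $a\ge1$, the inequality $r\ge2a\log(2a)+2a'$ implies $r\ge a\log r+a'$. This proves the claim.

Now condition on the sample and on $\theta$, and apply (9) and Lemma A.5(b) to the seeds. Except with probability
$$8D\,(8ePkW)^{(m+1)(J+1)}e^{-P/128},$$
every set in Lemma A.5(b), for every free $i$, has an empirical measure that differs from its probability by less than $1/4$. Since $m,J\le W$ and $k\le2\Lambda$, the same elementary fact bounds this exceptional probability by $\gamma/2$.

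Suppose that neither exceptional event occurs and that the premise of (6) holds. Let $\mu\in K$ be arbitrary and let $i$ be free. By (10) and Lemma A.4, each of the sets
$$\{\nu:\hat c_i(\mu,\nu)>c_i(\mu)+\kappa e_*\},\qquad\{\nu:\hat c_i(\mu,\nu)<c_i(\mu)-\kappa e_*\}$$
has probability at most $1/4$. Each therefore contains fewer than half of the seeds, and so $|c_i^\sharp(\mu)-c_i(\mu)|\le\kappa e_*$.

Finally, fix $x\in\bar\Omega$ and apply Lemma A.4 with $f(z)=\rho_z(x)$, $g=0$ and $a=1+\kappa$. The event in that lemma is now deterministic, so $|\rho_\mu(x)|\le(1+\kappa)e_*$. By (2),
$$\|s_\mu^\sharp-s_\mu\|_\infty\le\max_i|c_i^\sharp(\mu)-c_i(\mu)|+\|\rho_\mu\|_\infty\le3\kappa e_*,$$
which proves (6). ∎

### A.2 Optimality (Theorem 4.4)

*Proof.* (Theorem 4.4) The function $\psi$ is a spline with zero boundary control points, and $\|\psi\|_\infty=1$. For $v$ uniform on $\{\pm1\}^m$ and fixed $\mu\in K$, Hoeffding's inequality gives
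$$\Pr(\langle v,\mu\rangle>y)\le e^{-y^2/(2m)},\qquad y>0.\tag{11}$$

For part 1, take $y=\sqrt{2m\log(4N)}$. By a union bound and Fubini's theorem, there is a fixed $v$ such that, with probability at least $1/2$, all sample points satisfy $|\langle v,\mu^{(r)}\rangle|\le y$. Put $g_\pm(z)=\pm\frac12m^{-1/p}\langle v,z\rangle$. On $\mathcal O_b$ we have $|g_\pm|\le\frac12(\sum_jb_j+1)\le1$, so both families satisfy Assumption 4.1.

On the event above, the zero network has error at most $\frac12m^{-1/p}y=\delta$ on the sample, for both signs. The rule receives the same input for both signs, while the two solutions at $\mu=v$ are at distance $m^{1-1/p}$. Its error at $v$ is therefore at least $\frac12m^{1-1/p}$ for one of them. Hence, for some fixed sign, the stated event has probability at least $1/4$.

For parts 2 and 3, put $g_v(\mu)=\max\{2\langle v,\mu\rangle/m-1,0\}$. This function is $2$-Lipschitz in the maximum norm, and $g_v(v)=1$. By (11) with $y=m/2$, there is a fixed $v$ for which $g_v$ vanishes on the sample with probability at least $1-Ne^{-m/8}\ge1/2$. The network $\tilde s_\mu=g_v(\mu)\psi$ proves part 2. The two-sign argument with $g_\pm=\pm g_v$ proves part 3. ∎

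### A.3 Uniform Approximation by Training (Theorem 4.6)

*Proof.* (Theorem 4.6) The proof of Theorem 4.3 uses the PDE only through Assumptions 4.1 and 4.2. We apply it to the family $v_\mu$, with $q=1$ and $\mathcal R(v,\mu)=\|v-v_\mu\|_\infty$. Implied constants below depend only on $\Gamma$, which is at least $1$.

We first verify Assumption 4.1. Work in orthonormal coordinates of $V$, set $z_0=\mu_0=1$, and define
$$S(z)=\sum_{i,j=0}^mz_iz_jA_i^*A_j,\qquad y(z)=\sum_{i,j=0}^mz_iz_jA_i^*f_j.$$
On $K$ we have $\Gamma^{-2}I\preceq S(\mu)\preceq I$, $v_\mu=S(\mu)^{-1}y(\mu)$ and $|v_\mu|\le\Gamma$. Put $b_j=6\Gamma^2(\|A_j\|+\|f_j\|)+1/m$. For $z\in\mathcal O_b$ with nearest point $\mu\in K$,
$$a:=\sum_j|z_j-\mu_j|\,(\|A_j\|+\|f_j\|)\le\frac1{6\Gamma^2}.$$
Therefore $\|S(z)-S(\mu)\|\le2a+a^2\le1/(2\Gamma^2)$ and $|y(z)|\le(1+a)^2\le2$. It follows that $S(z)^{-1}y(z)$ is holomorphic on $\mathcal O_b$ with norm at most $4\Gamma^2$. Assumption 4.1 thus holds with $p=1$, $\beta=12\Gamma^2+1$ and $H=4\Gamma^2C_V$.

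Choose $\delta$ so that the bound in (6) equals $\varepsilon$. By (5), $\Lambda=O(\log(2m)\log(2C_V/\varepsilon))$, provided that $\kappa$ is counted as a constant. To remove this dependence, note that $\rho_z=0$ here and that the last step of Section A.1 loses only the factor $\kappa$. We may take $\log\kappa=O(D)$ on $V$: the univariate stability constant is at most exponential in the degree (de Boor, 1978), and an axis with a single free B-spline contributes a factor at most $2$, which is removed by rescaling that B-spline to have maximum one. Since (4) commutes with positive rescaling of the control points, this does not change $s^\sharp$. In all cases,
$$\Lambda=O\big(\log(2m)\,(D+\log(2C_V/\varepsilon))\big).$$

Next we construct a comparison network by emulating an iterative solver, an idea taken from Kutyniok et al. (2022). The map $\Psi_\mu(v)=v-S(\mu)v+y(\mu)$ contracts by the factor $1-\Gamma^{-2}$ and fixes $v_\mu$. On a fixed bounded square, the product of two numbers can be approximated to accuracy $\epsilon\le1/2$ by a ReLU network of bounded width and depth $O(\log(1/\epsilon))$ (Yarotsky, 2017, Proposition 3 and its proof). Apply this to the products $\mu_i\mu_j$ and $\mu_i\mu_jv_l$. For $0<\tau<1$, we get a network of width $O(m^2D)$ and depth $O(\log(2mD/\tau))$ that approximates $\Psi_\mu(v)$ within $\tau/(2\Gamma^2)$ for $\mu\in K$ and $|v|\le2\Gamma$.

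Iterate this network from $v=0$, carrying $\mu$ through the layers. The distances $d_r$ to $v_\mu$ satisfy
$$d_0\le\Gamma,\qquad d_{r+1}\le(1-\Gamma^{-2})d_r+\frac{\tau}{2\Gamma^2}.$$
By induction $d_r\le\Gamma$, so the iterates remain in the ball $|v|\le2\Gamma$. After $\lceil\Gamma^2\log(2\Gamma/\tau)\rceil$ steps we have $d_r\le\tau$. A linear output layer converts coordinates to control points. We take the fully connected architecture of this width and depth, with the smallest $N$ and $P$ allowed by case 2 of Theorem 4.3.

It remains to control near-minimizers. By orthogonality,
$$\|A(\mu)v-f(\mu)\|^2=\|A(\mu)v_\mu-f(\mu)\|^2+\|A(\mu)(v-v_\mu)\|^2.$$
The first term on the right does not depend on the network, and the second is at most $\tau^2$ for the comparison network. If $\mathcal L(\theta)\le\inf\mathcal L+\tau^2$, the second term therefore has sample mean at most $2\tau^2$. Hence, at each training parameter,
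$$\|\tilde s_\mu-v_\mu\|_\infty\le C_V\Gamma\sqrt{2N}\,\tau .$$
Since $N$ is polylogarithmic in $1/\tau$, we have $N\le N_0/\tau$, where $N_0\ge1$ is polynomial in $m$, $D$, $\Lambda$ and $\log(2/\gamma)$. The choice $\tau=\delta^2/(2N_0C_V^2\Gamma^2)$ makes the last display at most $\delta$, and $\log(1/\tau)$ is polynomially bounded. Theorem 4.3 now gives the claim. ∎

## B Proof of Supporting Lemmas

### B.1 Proof of Lemma A.1

*Proof.* (Lemma A.1) First let $p<1$. Set
$$\chi=\frac{q(1-p)}p,\qquad\sigma=2,\qquad R=2^{1+\chi}.$$
Then $t_*=5/4$ and $1-\log\sigma/\log R=\chi/(1+\chi)$, which agrees with (5). Define $h>0$ by $4\cdot8^\chi h^{p-1}\beta^p=1/8$, and put $\epsilon_j=(hb_j)^{p/q}$. Then
$$\sum_j\epsilon_j^q\le(h\beta)^p,\qquad\sum_jb_j\epsilon_j^{-\chi}=h^{p-1}\sum_jb_j^p\le h^{p-1}\beta^p.\tag{12}$$

For indices with $\epsilon_j\le1/2$, take
$$d_j=\lceil\log_2(4/\epsilon_j)\rceil,\qquad\varphi_j(\zeta)=\frac{1+T_{d_j}(\zeta)}{1+T_{d_j}(t_*)}.$$
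On $[-1,1]$ we have $0\le\varphi_j\le4\cdot2^{-d_j}\le\epsilon_j$. On $\mathcal E_R$ we have $|\varphi_j|\le4(R/2)^{d_j}\le4\cdot8^\chi\epsilon_j^{-\chi}$. By (12), these indices contribute at most $2(h\beta)^p$ to the sum in (b), and at most $1/8$ to the sum in (c).

By (12), at most $4(h\beta)^p$ indices have $\epsilon_j>1/2$. For these, take
$$\varphi_j(\zeta)=1-\frac{t_*-\zeta}{16R\beta}.$$
On $[-1,1]$ we have $0\le\varphi_j\le1-1/(64R\beta)$, so each contributes at most $64R\beta$ to (b). On $\mathcal E_R$ we have $|t_*-\zeta|\le2R$, and hence $|\varphi_j-1|\le1/(8\beta)$. Since $\sum_jb_j\le\beta$, together they contribute at most $1/8$ to (c). Property (a) holds in both cases by construction.

Now let $p=1$. Set
$$h=\frac1{8\beta},\qquad y_0=1-e^{-1/h},\qquad y_1=1-e^{-1-1/h},\qquad\xi=\log\frac{y_1}{y_0}.$$
Take $\sigma=\sqrt{8m}$ and $R=\sigma e^{\xi/2}$, which gives the exponent in (5). For every $j$, use the principal logarithm to define
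$$\varphi_j(\zeta)=-h\log\big(1-y_0\zeta^2/t_*^2\big).$$
On $\mathcal E_R$ we have $|\zeta|\le(R+R^{-1})/2\le(R/\sigma)t_*$, so $|y_0\zeta^2/t_*^2|\le y_1<1$. Thus $\varphi_j$ is holomorphic there, $\varphi_j(t_*)=1$, and
$$-h\log2\le\operatorname{Re}\varphi_j\le1+h,\qquad|\operatorname{Im}\varphi_j|\le\pi h/2.$$
Hence $\operatorname{dist}(\varphi_j,[0,1])\le2h$, which gives (c). On $[-1,1]$ we have $0\le y_0t^2/t_*^2\le1/(2m)$, so $0\le\varphi_j\le h/m\le1/(2m)$. This gives (b) with $C_1=1$. ∎

### B.2 Proof of Lemma A.2

*Proof.* (Lemma A.2) For $q=1$, the density of $z$ with respect to $\pi_1$ is at most $\prod_j(1-a_j)^{-1}\le\exp\sum_j\frac{a_j}{1-a_j}$.

For $q=2$, consider one coordinate and write $z=\nu+a(\mu-\nu)$. Its density at this point is $w(\nu)/(1-a)$. The second moment of its likelihood ratio with respect to $w$ is therefore
$$I(a)=\int_{-1}^1\frac{w(\nu)^2}{(1-a)\,w(\nu+a(\mu-\nu))}\,d\nu .$$
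Concavity gives $1-z^2\ge(1-a)(1-\nu^2)$, so $I(a)\le(1-a)^{-3}$. For $a\ge1/2$, this is at most $\exp(6a^2/(1-a))$.

For $0\le a\le1/2$, the integrand is $\frac{15}{16}(1-\nu^2)^4(1-a)^{-1}(1-z^2)^{-2}$. Its first two derivatives in $a$ are bounded by an absolute constant times $(1-\nu^2)^4(1-z^2)^{-4}$, and this last quantity is at most $16$. We may thus differentiate twice under the integral, and $|I''|$ is bounded by an absolute constant. Moreover $I(0)=1$ and, since $w(\pm1)=0$,
$$I'(0)=\int_{-1}^1\big(w(\nu)-(\mu-\nu)w'(\nu)\big)\,d\nu=-\big[(\mu-\nu)w(\nu)\big]_{-1}^{1}=0.$$
Taylor's theorem gives $I(a)\le1+C_0a^2$ on $[0,1/2]$.

Enlarging $C_0$, we obtain $I(a)\le\exp(C_0a^2/(1-a))$ on $[0,1)$, uniformly in $\mu$. The coordinates are independent, so the second moments multiply. The Cauchy–Schwarz inequality completes the proof. ∎

### B.3 Proof of Lemma A.3

*Proof.* (Lemma A.3) By discrete orthogonality of the Chebyshev polynomials,
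$$\omega_l=\frac1k\Big(1+2\sum_{d=1}^{k-1}T_d(t_l)T_d(t_*)\Big).$$
Since $\sigma\ge2$, this gives $\sum_l|\omega_l|\le4\sigma^{k-1}$.

On $\mathcal E_R$ we have $F=\sum_da_dT_d$ with $|a_d|\le2HR^{-d}$ (Trefethen, 2013, Theorem 8.1). Put $F_k=\sum_{d<k}a_dT_d$. Because $R^{-k}\le\delta/H$, we have $|F-F_k|\le4HR^{-k}\le4\delta$ on $[-1,1]$. Because $\sigma/R=R^{-\vartheta}$, we also have
$$|F(t_*)-F_k(t_*)|\le\frac{2H(\sigma/R)^k}{1-\sigma/R}\le\frac{2H^{1-\vartheta}\delta^\vartheta}{1-\sigma/R}.$$
The weights reproduce $F_k$ at $t_*$, and $|y_l-F_k(t_l)|\le5\delta$. Therefore
$$\Big|F_k(t_*)-\sum_l\omega_ly_l\Big|\le20\sigma^{k-1}\delta\le20(H/\delta)^{1-\vartheta}\delta,$$
where we used $\sigma=R^{1-\vartheta}$ and $R^{k-1}\le H/\delta$. Adding the two bounds proves the lemma. ∎

### B.4 Proof of Lemma A.5

*Proof.* (Lemma A.5) We follow the layer-by-layer count of Bartlett et al. (2019). It rests on the following fact (Anthony & Bartlett, 1999, Theorem 8.3). If $r'\ge v$, then $r'$ polynomials of degree at most $d$ in $v$ real variables produce at most $2(2er'd/v)^v$ patterns of positive and nonpositive values. Each layer feeding the output $i$ has at most $W$ units, and $W\ge m+1$.

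For (a), fix $r$ inputs and partition the weight space $\mathbb R^W$ one layer at a time. Once the activation patterns of the earlier layers are fixed, the preactivations of the next layer at these inputs are polynomials in the weights, of degree at most $J+1$. At the output we use the $2r$ polynomials $\pm(G_{\theta,i}-f)-y$. Each of the $J+1$ stages involves at most $2rW$ polynomials. It therefore splits each cell into at most $2(4er(J+1))^W\le(8er(J+1))^W$ cells. Each final cell determines one subset of the inputs.

For (b), fix $r$ seeds and a sign, and partition the space of the $m+1$ variables $(\mu,y)$ in the same way. The $rk$ network inputs are affine in $\mu$. Each stage therefore involves at most $rkW$ affine functions, and it splits each cell into at most $(4erkW)^{m+1}$ cells. There are $J+1$ stages and two signs. ∎
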